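# Undecidability of infinite-horizon robust linear programs with spherical uncertainty and its application to the multivariable discrete-time Lur'e problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical uncertainty sets are usually the easiest to handle in robust optimization. A linear constraint containing the product of an uncertain vector and an uncertain matrix, each ranging over a sphere, has an exact semidefinite programming (SDP) reformulation. For complex data, a single SDP also decides whether all infinite products of matrices from one sphere converge to zero.

In this paper, we show that the latter question is undecidable for real data, even in a fixed dimension. We prove this for rational nominal matrices when a prescribed group of rows is uncertain, and for real algebraic nominal matrices when all entries are uncertain. In both cases, the feasibility of the associated infinite-horizon robust linear program is undecidable, so no algorithm can reformulate it as an SDP. For complex data, undecidability begins with two independently uncertain groups of rows. As an application, we show that absolute stability of discrete-time Lur'e systems with one norm-bounded, vector-valued nonlinearity is undecidable, even if the nonlinearities are continuous and time-invariant.

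## 1 Introduction

When the data of an optimization problem are known only to lie in an uncertainty set, one may require the constraints to hold for all members of that set. A central question is whether the resulting *robust counterpart* (RC) can be rewritten as a finite problem such as an SDP [3].

Nishimura [13] studied this question for constraints containing the product of an uncertain vector $\hat\gamma$ and an uncertain matrix $\hat A$. Using the duality theory of Beck and Eldar [2], he obtained a small SDP which is exact for spherical uncertainty sets. Hildebrand's theorem [9] gives a larger exact SDP for general ellipsoids. Among the issues raised in [13] is the extension of such reformulations to other classes of problems.

We consider the class in which the uncertain matrix acts once in every period. Bounding the accumulated cost of the process $x_t=\hat A_tx_{t-1}$, $x_0=e_1$, leads to

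$$
\begin{array}{ll}
\underset{\mu}{\text{minimize}}&\mu\\
\text{subject to}&\displaystyle\sum_{t=1}^T\operatorname{Re}\big(\hat\gamma_t^*\hat A_t\cdots\hat A_1e_1\big)\le\mu,\quad\forall T\ge1,\ \ \forall\|\hat\gamma_t\|\le1,\ \ \forall\hat A_t\in\mathcal U.
\end{array}\tag{1.1}
$$

For $T=1$ and a Frobenius sphere $\mathcal U$, the constraint is of the type treated in [13]. For the infinite horizon, the first question is whether the products tend to zero.

This is also a classical question of control theory. The absolute stability problem, which goes back to Lur'e and Postnikov, asks whether a linear system is stable under every feedback satisfying a given quadratic inequality. For complex data and one norm bound, an SDP gives a necessary and sufficient condition [14, 15]. For real data, that condition is only sufficient.

Several negative results are known for other models. Kozyakin [11] showed that stability of finite sets of matrices has no semialgebraic characterization. Blondel and Tsitsiklis [7] proved that *boundedness* of all products of two matrices is undecidable, and Blondel and Canterini [6] obtained this in fixed dimension. See also [1] for Lyapunov degree bounds and [18] for polytopic uncertainty. These results do not give undecidability of *convergence to zero*. Convergence is known to be undecidable for a given piecewise affine or saturated system [4, 5], but there the nonlinearity is prescribed. Here it ranges over everything allowed by one quadratic inequality.

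In this paper, we prove that convergence of all products, and feasibility of (1.1), are undecidable in fixed dimension in each of the following cases.

- The nominal matrix is rational, and one group of rows ranges over a real Frobenius sphere (Theorem 5.2).
- The nominal matrix has entries in $\mathbb Q(\sqrt{-3})$, and two groups of rows range over independent complex spheres (Theorem 5.2).
- The nominal matrix is real algebraic, and the whole matrix ranges over a real Frobenius sphere (Theorem 6.3).

The first case also yields undecidability of the discrete-time Lur'e problem with one vector-valued nonlinearity (Theorem 5.4). The main difficulty is that each period has only one quadratic constraint, and it is the same in all periods. We force every non-decaying trajectory to follow a periodic schedule, under which this constraint checks different equations at different times.

Section 2 collects known facts. Section 3 constructs an undecidable class of quadratic systems, and Section 4 expresses them by one quadratic form on a product of spheres. Section 5 treats uncertain rows and the Lur'e problem. Section 6 treats uncertainty in all entries.

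We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$, and correspondingly $\mathbb K$ for $\mathbb Q$ or $\mathbb Q(\omega)$, where $\omega:=e^{2\pi\mathrm i/3}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1$ is the first unit vector. For an injective matrix $T$, we put $T^+:=(T^*T)^{-1}T^*$. A *form* is a quadratic form over $\mathbb R$ and a Hermitian form over $\mathbb C$. As in [13], a spherical uncertainty set includes its interior.

## 2 Robust stability and the immortality problem

Let $m=m_1+\cdots+m_k\le n$, $\rho>0$, and $B:=\binom{I_m}{0}\in\mathbb R^{n\times m}$. Divide $\Delta\in\mathbb F^{m\times n}$ into groups of rows $\Delta^i\in\mathbb F^{m_i\times n}$, and define

$$\mathcal U(A):=\{A+B\Delta\mid\|\Delta^i\|_F\le\rho\ \ (i=1,\dots,k)\}.\tag{2.1}$$

A *trajectory* is a sequence with $x_t=\hat A_tx_{t-1}$ and $\hat A_t\in\mathcal U(A)$. We call $\mathcal U(A)$ *stable* if all trajectories tend to zero. The vector $\Delta^ix$ ranges over the ball of radius $\rho\|x\|$, so using the spectral norm in (2.1) would give the same trajectories.

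Stability implies uniform exponential decay. Indeed, by compactness there is a $T$ such that every trajectory at least halves its norm at some time within $T$ steps. In particular, stability implies that RC (1.1) is feasible.

The following result is classical [14, 15].

**Proposition 2.1.** *Let $\mathbb F=\mathbb C$ and $k=1$. Then $\mathcal U(A)$ is stable if and only if some $P\succ0$ satisfies*
$$\begin{bmatrix}A&B\end{bmatrix}^*P\begin{bmatrix}A&B\end{bmatrix}\prec\begin{bmatrix}P-\rho^2I&0\\0&I\end{bmatrix}.$$

A Turing machine is *immortal* if it runs forever from some configuration, where both the state and the entire infinite tape are arbitrary.

**Theorem 2.2** (Hooper [10])**.** *It is undecidable whether a given deterministic Turing machine is immortal.*

We also use an elementary fact. Every positive definite $P\in\mathbb K^{d\times d}$ has a computable factorization

$$P=T^*T,\qquad T\in\mathbb K^{4d\times d}.\tag{2.2}$$

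To obtain it, diagonalize $P$ by congruence and write each positive rational diagonal entry as a sum of four rational squares.

## 3 An undecidable class of quadratic systems of fixed size

We first simulate a Turing machine by a piecewise affine map. Storing a tape in two real numbers is standard [4]. To keep the number of pieces fixed, we store the transition table in one coefficient.

**Proposition 3.1.** *From a Turing machine one can compute pairwise disjoint compact polytopes $D_1,\dots,D_{324}\subset\mathbb R^7$, each given by 16 rational inequalities, and a map $g:D:=\bigcup_\nu D_\nu\to\mathbb R^7$ that is rational affine on each $D_\nu$, with the following property. The machine is immortal if and only if some orbit of $g$ stays in $D$ forever.*

*Proof.* Code tape symbols by bit strings of equal length, and keep the two halves of the tape on two infinite binary stacks. A machine step is simulated by finitely many operations "push $b$" and "pop $b$", the latter being applicable only if the top bit is $b$. The simulation halts on reading an invalid code.

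This gives a deterministic machine with states $1,\dots,N$, $N\ge2$, which is immortal exactly when the original one is. Indeed, an infinite run reaches the start of a simulated step, and invalid codes that are never read may be replaced by valid ones. Using intermediate states, we may assume that each pair $(i,j)$ carries at most one transition. Let $\sigma_{ij}\in\{1,\dots,8\}$ name its operation, with $\sigma_{ij}=0$ if there is none, and put
$$\theta:=\sum_{i,j=1}^N2\sigma_{ij}\,18^{-(i-1)N-j}.$$

The coordinates are $(i,j,q,c,\pi,l_1,l_2)$, with $1\le i,j,q\le N$ and $0\le c\le N^2$. A piece is specified by one alternative from each of the following lines:

- (a) $j\le N-1$; or $j=N$ and $i\le N-1$; or $i=j=N$.
- (b) $2\sigma\le18\pi\le2\sigma+1$, where $\sigma\in\{0,\dots,8\}$.
- (c) $2b_s\le3l_s\le2b_s+1$ for $s=1,2$, where $(b_1,b_2)\in\{0,1\}^2$.
- (d) $q=i$; or $q\le i-1$; or $q\ge i+1$.

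These $324$ pieces are disjoint, and each is given by bounds on the seven coordinates and on $q-i$.

In the three cases of (a), the map $g$ replaces $(i,j,\pi)$ by
$$(i,j+1,18\pi-2\sigma),\qquad(i+1,1,18\pi-2\sigma),\qquad(1,1,\theta),$$
respectively. If $q=i$ and $\sigma$ names an operation applicable to the top bits $(b_1,b_2)$, then $g$ simultaneously makes a *move*. It replaces $(q,c)$ by $(j,0)$ and performs the operation, where pushing $b$ is $l\mapsto(2b+l)/3$ and popping $b$ is $l\mapsto3l-2b$. Otherwise it increases $c$ by one and keeps $q,l_1,l_2$.

Given an immortal configuration, represent a stack $b^{(1)}b^{(2)}\cdots$ by $\sum_s2b^{(s)}3^{-s}$, and start from $(1,1,q,0,\theta,l_1,l_2)$. The table is scanned cyclically, and the unique applicable transition is found within $N^2$ steps. Hence the orbit stays in $D$.

Conversely, an orbit staying in $D$ must reach $i=j=N$. From then on, $i$ and $j$ are integers and $\sigma=\sigma_{ij}$. Since $c$ is bounded, there are infinitely many moves. Associate with $l\in[0,1]$ the bits that can be successively popped from it, followed by zeros if this process stops. Pushes and applicable pops respect this association. Thus the moves form an infinite run. □

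**Proposition 3.2.** *There are fixed integers $d$ and $p\ge2$ such that, from a Turing machine, one can compute positive definite $P_1,\dots,P_p\in\mathbb K^{d\times d}$ and rational matrices $F,G$ with the following properties. Put*
$$\Xi:=\{\xi\in\mathbb F^d\mid\xi^*P_i\xi=1\ (i=1,\dots,p)\},$$
*and call $\xi^0,\xi^1,\dots\in\Xi$ a chain if $F\xi^{s+1}=G\xi^s$ for all $s\ge0$.*

*(a) A chain exists if and only if the machine is immortal. Moreover, $G\xi\ne0$ on $\Xi$.*

*(b) There is a compact set $\Xi_+\subseteq\Xi$ on which $F$ is injective and which contains a chain whenever $\Xi$ does.*

*Proof.* Write $D_\nu=\{y\mid h_{\nu j}(y)\ge0,\ j=1,\dots,16\}$, and let $g_\nu$ be the affine map on $D_\nu$. The graph of $g$ is the projection to $(y,y')$ of the real solution set of
$$\alpha_\nu^2=\alpha_\nu,\qquad\sum_\nu\alpha_\nu=1,\qquad y'=\sum_\nu\alpha_\nu g_\nu(y),\qquad s_j^2=\sum_\nu\alpha_\nu h_{\nu j}(y).$$
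Compute an integer $R$ bounding $\|(y,y',\alpha,s)\|^2$ on this set. Add a variable $s_0$ and the equation $\|(y,y',\alpha,s)\|^2+s_0^2=R$.

Homogenize with a variable $\xi_0$, and write the equations as $\xi^*Q_i\xi=0$ with rational symmetric $Q_i$. The last equation forces $\xi_0\neq0$ at every nonzero solution. If $\mathbb F=\mathbb C$, also add $\sqrt{-3}(\bar\xi_0\xi_j-\bar\xi_j\xi_0)=0$ for all $j$, which makes $\xi/\xi_0$ real.

Take for the $P_i$ the identity and the matrices $I+\delta Q_i$, with $\delta>0$ rational and small. Let $F\xi:=(\xi_0,y)$ and $G\xi:=(\xi_0,y')$. Then (a) follows from Proposition 3.1.

For (b), take the real points of $\Xi$ with $\xi_0,s_0,\dots,s_{16}\ge0$. Since the pieces are disjoint, $(\xi_0,y)$ determines such a point. Every infinite orbit of $g$ lifts to a chain of such points. □

## 4 Reformulation by one quadratic form on a product of spheres

The next lemma produces the periodic schedule. In the complex case it needs an additional variable $r$, and this is why a second sphere appears.

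**Lemma 4.1.** *For $\mathbb F=\mathbb R$, let $\alpha:=-1$ and $\ell:=a_0+a_1+a_2$. For $\mathbb F=\mathbb C$, let $\alpha:=-\omega^2$ and*
$$\ell:=\big(a_0+\omega a_1+\omega^2a_2,\ \ a_0+a_1+a_2-(1-\omega^2)r\big).$$
*There is an integer $K_0$, equal to 2 in the real case, such that*
$$\kappa:=2-|a_0|^2-|a_1|^2-|a_2|^2+K_0\|\ell\|^2$$
*has the following properties for $|a_j|\le1$ and $|r|=1$.*

*(a) We have $\kappa\ge0$. If $\kappa=0$, then one $a_j$ is zero and the other two have modulus one.*

*(b) For $r=1$, the function $\kappa$ vanishes at the cyclic permutations of $(0,1,\alpha)$.*

*Proof.* Part (b) follows by substitution. In the real case,
$$\kappa=2(1+a_0a_1+a_1a_2+a_2a_0)+\ell^2.$$
The first term is affine in each variable and nonnegative at the vertices of the cube, so $\kappa\geq0$. If $\kappa=0$, then $\ell=0$ and $\sum_ja_j^2=2$. After a permutation we have $a_0a_1\ge0$, and so $a_0^2+a_1^2\le a_2^2\le1$. Equality must hold throughout, which proves (a).

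In the complex case, we may assume $r=1$ by rotating all variables. The solutions of $\ell=0$ are
$$a_j=\tfrac13(1-\omega^2)(1-\beta\omega^j),\qquad\beta\in\mathbb C,$$
and they satisfy $\sum_j|a_j|^2=1+|\beta|^2$. Some $j$ has $\operatorname{Re}(\beta\omega^j)\le-|\beta|/2$, so $|a_j|\le1$ gives $1+|\beta|+|\beta|^2\le3$. Thus $|\beta|\le1$, with equality only when $\beta^3=1$. These three values give the points in (b).

Consider the point $(0,1,\alpha)$, where $\beta=1$, and put $s_j:=1-|a_j|^2$. On $\ell=0$, the differentials of $s_1,s_2$ are nonzero multiples of $\operatorname{Re}((1-\omega^j)\,d\beta)$, $j=1,2$, and are independent. Hence $(\ell,s_1,s_2)$ are local real coordinates, and locally $|a_0|^2\le C(\|\ell\|^2+s_1^2+s_2^2)$. When $0\le s_j\le1/(2C)$, this gives
$$\kappa=s_1+s_2-|a_0|^2+K_0\|\ell\|^2\ge\tfrac12(s_1+s_2)+(K_0-C)\|\ell\|^2.$$
The other two points are treated by cyclic symmetry. Outside three such neighborhoods, $2-\sum_j|a_j|^2$ is positive wherever $\ell=0$. By compactness, $\kappa>0$ there for large $K_0$. □

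From now on, let $k\ge1$ if $\mathbb F=\mathbb R$, and $k\ge2$ if $\mathbb F=\mathbb C$. A vector $w\in\mathbb F^m$ consists of $k$ blocks. The first is
$$(a,v)=(a,v^1,\dots,v^p)\in\mathbb F\times(\mathbb F^{4d})^p,$$
and the others are scalars. In the complex case, the second block is $r$. Let $\mathcal S$ be the set of $w$ all of whose blocks have norm one.

Factor $P_i=T_i^*T_i$ by (2.2). For a sequence $w_t\in\mathcal S$, put $\zeta_t:=T_1^+v_t^1$ and consider the conditions

$$\kappa(a_t,a_{t+p},a_{t+2p},r_t)=0,\tag{4.1}$$
$$v^i_{t+i-1}=T_i\zeta_t\quad(i=1,\dots,p),\qquad F\zeta_{t+3p}=G\zeta_t,\tag{4.2}$$

where $r_t$ is omitted in the real case. Add the left side of (4.1) and the squared residuals of (4.2), and replace the constant 2 by $2\|(a_t,v_t)\|^2$. This gives a form $Q(w_t,\dots,w_{t+3p})$ over $\mathbb K$. It is nonnegative on $\mathcal S^{3p+1}$, and vanishes there exactly when (4.1) and (4.2) hold. We call a sequence $w_t\in\mathcal S$ *admissible* if they hold for all $t\ge0$.

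**Proposition 4.2.** *An admissible sequence exists if and only if a chain exists.*

*Proof.* Given a chain $(\xi^s)$, set all scalar blocks to one. For $s\ge0$ and $i=1,\dots,p$, define the first block by

$$
\begin{array}{ll}
v_t^i=T_i\xi^s&\text{at }t=3ps+i-1,\\
a_t=1&\text{at }t=3ps+p+i-1,\\
a_t=\alpha&\text{at }t=3ps+2p+i-1,
\end{array}\tag{4.3}
$$

with all its other components zero. Then $\zeta_{3ps}=\xi^s$, and $\zeta_t=0$ at all other times. The sequence is admissible.

Conversely, take an admissible sequence, and call $t$ *open* if $a_t=0$. By Lemma 4.1, exactly one of $t,t+p,t+2p$ is open. Moreover, $\|v_t\|=1$ at open times and $v_t=0$ otherwise.

If $\zeta_t\ne0$, then (4.2) and the injectivity of the $T_i$ show that $t,\dots,t+p-1$ are all open. Consequently, $\zeta_t$ and $\zeta_{t'}$ cannot both be nonzero when $0<t'-t<p$, since both $t$ and $t+p$ would be open.

Suppose $t\ge p$ and $\zeta_t\ne0$. For $j\ne i$, we have $v^j_{t+i-1}=T_j\zeta_{t+i-j}=0$. Therefore
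$$1=\|v_{t+i-1}\|^2=\zeta_t^*P_i\zeta_t\qquad(i=1,\dots,p),$$
that is, $\zeta_t\in\Xi$. Such a $t$ exists, because there is an open time after $2p$. Since $F\zeta_{t+3p}=G\zeta_t\ne0$, induction shows that $(\zeta_{t+3ps})_{s\ge0}$ is a chain. □

## 5 Undecidability under spherical uncertainty in groups of rows

### 5.1 The robust counterpart

Fix $L\ge3p+2$ such that $kL$ is a square, and let $\rho:=(kL)^{-1/2}$. Choose a rational $\varepsilon>0$ so small that
$$H(w_1,\dots,w_L):=\sum_{j=1}^L\|w_j\|^2-\varepsilon Q(w_{3p+2},\dots,w_2)\ \ge\ \frac12\sum_{j=1}^L\|w_j\|^2.$$
Let $|w|_\infty$ denote the largest norm of a block of $w$. A strictly convex function on a product of balls attains its maximum only at extreme points. Hence, if all $|w_j|_\infty\le1$, then

$$\rho^2H\le1,\quad\text{with equality if and only if all }w_j\in\mathcal S\text{ and }Q=0.\tag{5.1}$$

Since $w_1$ does not occur in $Q$, (2.2) gives an injective matrix $E=\operatorname{diag}(I_m,C)$ over $\mathbb K$ with $H=\|E(w_1,\dots,w_L)\|^2$. It has $n:=m+4m(L-1)$ rows. Let $S(w_1,\dots,w_L):=(0,w_1,\dots,w_{L-1})$, and define the nilpotent matrix

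$$A:=ESE^+.\tag{5.2}$$

**Proposition 5.1.** *For the matrix (5.2), the following are equivalent: (i) $\mathcal U(A)$ is stable; (ii) RC (1.1) is feasible; (iii) no admissible sequence exists.*

*Proof.* Every member of $\mathcal U(A)$ maps into the range of $E$. In that range, write $x_t=E(w_t,\dots,w_{t-L+1})$. The trajectories are then exactly the solutions of

$$|w_{t+1}|_\infty^2\le\rho^2H(w_t,\dots,w_{t-L+1}).\tag{5.3}$$

We saw in Section 2 that (i) implies (ii).

Suppose an admissible sequence exists. Start from $x_0=e_1$, and use this sequence multiplied by $\rho/2$ as $w_1,w_2,\dots$. During the first $L$ steps, $e_1$ remains among the arguments of $H$, so $H\ge1/2$ and (5.3) holds. Afterwards, (5.3) holds with equality by (5.1), and $\|x_t\|=1/2$. Hence (1.1) is infeasible. Thus (ii) implies (iii).

Finally, suppose some trajectory does not tend to zero. By (5.1), the numbers $M_t:=\max_{0\le j<L}|w_{t-j}|_\infty$ are nonincreasing. Scale their limit to one. A limit of time shifts gives a solution of (5.3) on $\mathbb Z$ with $M_t=1$ for all $t$.

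For this solution, $|w_{t+1}|_\infty=1$ for arbitrarily large $t$. At each such $t$, (5.1) shows that $w_t,\dots,w_{t-L+1}\in\mathcal S$ and that the corresponding value of $Q$ is zero. In particular $|w_t|_\infty=1$, so the argument continues backward. The sequence is therefore admissible, and (iii) implies (i). □

The numbers $n,m_i,\rho$ do not depend on the Turing machine. Combining Theorem 2.2 with Propositions 3.2, 4.2 and 5.1 gives our first theorem.

**Theorem 5.2.** *Let $\mathbb F=\mathbb R$ and $k\ge1$, or $\mathbb F=\mathbb C$ and $k\ge2$. There are fixed $n,m_1,\dots,m_k$ and a rational $\rho>0$ such that, for nilpotent $A\in\mathbb K^{n\times n}$, both the stability of $\mathcal U(A)$ and the feasibility of RC (1.1) are undecidable.*

The only remaining pair $(\mathbb F,k)$ is $(\mathbb C,1)$, where Proposition 2.1 decides stability.

**Corollary 5.3.** *In the real case of Theorem 5.2, the following statements hold.*

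*(a) No algorithm converts $A$ into an SDP, or any finite system of polynomial inequalities, with rational coefficients that is feasible exactly when RC (1.1) is.*

*(b) There is no computable function $D(A)$ such that every stable $\mathcal U(A)$ has a positive definite homogeneous polynomial $V$ of degree at most $D(A)$ with $V(\hat Ax)<V(x)$ for all $x\ne0$ and $\hat A\in\mathcal U(A)$.*

*Proof.* The first-order theory of the reals is decidable [17]. This gives (a). It also decides whether a polynomial as in (b) of a given degree exists. Such a polynomial implies stability, so a computable bound would decide stability. □

### 5.2 Application to the Lur'e problem

We call $(A,B,\rho)$ *absolutely stable* if the origin is globally asymptotically stable for

$$x_{t+1}=Ax_t+B\varphi(x_t)\tag{5.4}$$

whenever $\varphi:\mathbb R^n\to\mathbb R^m$ is continuous and $\|\varphi(x)\|\le\rho\|x\|$ for all $x$.

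**Theorem 5.4.** *There are fixed $n,m$ and a rational $\rho>0$ such that absolute stability of (5.4) is undecidable for $A\in\mathbb Q^{n\times n}$. The same holds if $\varphi$ may also depend on $t$.*

*Proof.* Use (5.2) with $\mathbb F=\mathbb R$ and $k=1$. If the machine is not immortal, all trajectories of $\mathcal U(A)$ decay uniformly exponentially. Hence (5.4) is absolutely stable in either sense.

Otherwise, take a chain in $\Xi_+$ and its sequence (4.3). Let $J_i\xi\in\mathbb R^m$ have $v^i=T_i\xi$ and all other components zero. Every pair $(w_t,w_{t+3p})$ belongs to the compact set
$$\{(e_1,e_1),(-e_1,-e_1)\}\ \cup\ \bigcup_{i=1}^p\{(J_i\xi,J_i\xi')\mid\xi,\xi'\in\Xi_+,\ F\xi'=G\xi\}.$$
By Proposition 3.2(b), this set is the graph of a function, which is continuous by compactness. By Tietze's theorem and radial retraction, it extends to a continuous map $\psi$ from $\mathbb R^m$ to the unit ball.

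Let $\Pi x$ be the $3p$-th of the $L$ components of $E^+x$, and put $\varphi(x):=\rho\|x\|\psi(\Pi x)$. The states $x_t=E(w_t,\dots,w_{t-L+1})$, $t\ge L$, satisfy $\rho\|x_t\|=1$ and $\varphi(x_t)=w_{t+1}$. They solve (5.4) and do not tend to zero. □

## 6 Undecidability under spherical uncertainty in all entries

We now let $\mathbb F=\mathbb R$. A change of scale makes the uncertainty in the remaining rows weak. However, the instances above lie at or near the stability boundary, so even weak uncertainty must be compensated exactly. We therefore first determine its effect on a reference system that does not depend on the Turing machine.

### 6.1 A reference system

In this section, $t$ is *open* if $t\bmod 3p\in\{0,\dots,p-1\}$. For unit vectors $(a_t,b_t)\in\mathbb R^2$, $0\le t<3p$, put $a_{3p}:=-a_0$ and
$$q:=\sum_{t=0}^{p-1}\kappa(a_t,-a_{t+p},a_{t+2p})+\delta\sum_{t=0}^{3p-1}(a_{t+1}-a_t)^2.$$
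This function is invariant under the shift $a_t\mapsto a_{t+1}$ and under sign changes of the $b_t$.

For $\delta=0$, it has finitely many minimizers. They are nondegenerate, because near $(0,1,-1)$ we have $\kappa=a_0^2+b_1^2+b_2^2$ up to higher-order terms. At these points, the second sum is at least 2. Equality requires exactly two unit steps. It therefore holds precisely for the windows of the periodic sequence consisting of $p$ zeros, $2p$ ones, $p$ zeros and $2p$ minus ones.

These windows form one orbit of the symmetries. Hence, for a fixed small rational $\delta>0$, the minimizers are nondegenerate and are exactly the windows of a nearby sequence $(a_t^*,\pm b_t^*)$, with arbitrary signs and $a^*_{t+3p}=-a_t^*$. We have $b_t^*>0$ for open $t$. For other $t$, reflection symmetry gives $b_t^*=0$. We call the shifts of these sequences *reference sequences*. Any $3p-1$ consecutive terms determine the shift modulo $6p$.

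Redefine $L:=3p+1$. For $L$ consecutive vectors, add the values of $q-\min q$ on their two windows of length $3p$. Homogenize the constant by the squared norm of one vector, and call the resulting form $Q'$. For $h^j=(a^j,b^j)$ and small rational $\varepsilon>0$, write

$$H':=\frac1L\Big(\sum_{j=1}^L\|h^j\|^2-\varepsilon Q'(h^L,\dots,h^1)\Big)=\|C_0a\|^2+\sum_{j=1}^Lc_j^2(b^j)^2.\tag{6.1}$$

Here $a=(a^j)_j$, the matrix $C_0$ is invertible, $c_j>0$, and all coefficients are real algebraic. As in (5.1), $H'\le1$ on the product of unit discs, with equality exactly on windows of reference sequences.

For an integer $e\geq1$, an orthogonal projection $\Theta$ of $\mathbb R^{eL}$, and $\eta\ge0$, consider the following system. Its state is $x=(h^1,\dots,h^L,o)$ with $h^j=(a^j,b^j)\in\mathbb R\times\mathbb R^e$, and its input is $w=(w^1,\dots,w^L,w^0)$:

$$
\begin{aligned}
&h^1_{t+1}=w_t^1,\qquad h^j_{t+1}=h_t^{j-1}+\eta w_t^j\quad(j=2,\dots,L),\\
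&o_{t+1}=\big(C_0a_t,\ \Theta(c_jb_t^j)_{j=1}^L\big)+\eta^2w_t^0,\\
&\|w_t\|\le\|z_t\|,\qquad z:=(\eta^2h^1,\eta h^2,\dots,\eta h^L,o).
\end{aligned}\tag{6.2}
$$

For $\eta>0$, this reads $z_{t+1}=A'z_t+\eta^2w_t$ for a matrix $A'$. Thus (6.2) describes a full Frobenius sphere of radius $\eta^2$.

The *reference system* is the case $e=1$, $\Theta=I$. Its state is a linear function of the last $K:=L+1$ inputs. Let $\Gamma_\eta(T)$ be the largest value of $\|x_T\|$ over its trajectories with $\|x_0\|=1$. This sequence is submultiplicative, and we put $\lambda_\eta:=\lim_T\Gamma_\eta(T)^{1/T}$.

**Lemma 6.1.** *There is a constant $C$ such that $\lambda_\eta^T\le\Gamma_\eta(T)\le C\lambda_\eta^T$ for all $T$ and all small $\eta\ge0$. Moreover, $\lambda_\eta\to\lambda_0=1$ as $\eta\to0$.*

*Proof.* The lower bound follows from submultiplicativity. Below, $c$ denotes positive constants independent of $\eta,T,T'$.

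Take optimal trajectories for $T,T'\ge K$, and put $R:=\Gamma_\eta(T)$. In the first one, $\|z_s\|\ge\|w_s\|\ge cR$ for some $T-K\le s<T$. At times $s$ and $s+2$, instead apply inputs of size $cR$ in $w^1$ alone, with zero input between them. Each remains in $(h^1,\dots,h^L)$ for $L$ steps. Since $H'$ is positive definite, the second input is allowed, and $\|z_t\|\ge cR$ for $s+3\le t\le s+L+3$, provided the inputs at those times are sufficiently small relative to $R$.

We can therefore apply the first $K$ inputs of the second trajectory, multiplied by $cR$. These determine the state, so we can follow that trajectory thereafter. This gives
$$\Gamma_\eta(T+T'-K)\ge c\,\Gamma_\eta(s+3+T')\ge c\,\Gamma_\eta(T)\Gamma_\eta(T').$$
Thus $c\,\Gamma_\eta(T+K)$ is supermultiplicative, and hence is at most $\lambda_\eta^T$. Taking $T=1$ bounds $\lambda_\eta$ away from zero, and the upper bound follows.

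The two bounds show that $\lambda_\eta$ is a uniform limit of continuous functions of $\eta$. Finally, $\lambda_0=1$ by (6.1). □

Following Rota and Strang [16], define the norm
$$V_\eta(x):=\sup\{\lambda_\eta^{-T}\|x_T\|\mid T\ge0,\ x_0=x\},$$
where the supremum is over trajectories of the reference system. Then $\|x\|\le V_\eta(x)\le C\|x\|$, and $\lambda_\eta^{-t}V_\eta(x_t)$ is nonincreasing. A trajectory on $\mathbb Z$ is *extremal* if this quantity is a positive constant; compare [12]. Extremal trajectories exist by compactness, since in any induced norm some product of length $T$ has norm at least $\lambda_\eta^T$.

For an integer $s$, *packet $s$* consists of the $b$-parts of $h^j_{s+j}$ and $w^j_{s+j-1}$ and the $j$-th $b$-coordinates of $o_{s+j+1}$ and $w^0_{s+j}$, for $j=1,\dots,L$. Changing the sign of a packet preserves trajectories and $V_\eta$.

**Proposition 6.2.** *For suitable rational $\varepsilon,\eta>0$, the number $\lambda:=\lambda_\eta$ is algebraic, and there are algebraic numbers $f_{s,j}\geq0$, of period $3p$ in $s$ and positive exactly for open $s$, with the following property. After a time shift and scaling, every extremal trajectory satisfies*

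$$\|w_t\|=\|z_t\|,\qquad|b_t^j|=\lambda^tf_{t-j,j}.\tag{6.3}$$

*The numbers $b^j_{s+j}$ have a common sign for each open $s$, and all other packets vanish.*

*Proof.* **Step 1: extremal trajectories are close to reference sequences.** Take extremal trajectories along a sequence $\eta\to0$, with arbitrary time origins and $V_\eta(x_0)=1$. By Lemma 6.1, a subsequence converges to a trajectory of the system with $\eta=0$, and the norms converge to a norm $V$. This norm is nonincreasing along all trajectories of that system, and equals one along the limit trajectory.

The numbers $M_t:=\max_{0\le j<K}\|w_{t-j}\|$ are nonincreasing, with finite positive limits $M_\pm$ as $t\to\pm\infty$. By the backward induction in Proposition 5.1, now with lags $2,\dots,L+1$, a trajectory with constant $M_t$ is a multiple of a reference sequence, placed in $w^1$. This applies to limits of shifts at both ends.

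Any two states of reference sequences can be joined along a reference sequence. Hence $V$ has the same value on all these states, and so $M_-=M_+$. The limit trajectory is therefore itself a multiple of a reference sequence.

Write $u_t:=w_t/\|w_t\|$ and $\beta_t:=\log(\|w_t\|/\|w_{t-1}\|)$. The time origins above were arbitrary, and overlapping windows determine the shift. Thus, after a shift and sign changes of packets, every extremal trajectory has $(\beta,u)$ arbitrarily close in $\ell^\infty(\mathbb Z)$ to $(0,u^*)$ when $\eta$ is small. Here $u_t^*$ has $w^1$-part $(a_t^*,b_t^*)$ and other parts zero.

**Step 2: optimality conditions.** The constraints are
$$\Phi_t(\beta,u,\eta):=\log\|w_t\|-\log\|z_t\|\le0.$$
Near $(0,u^*,0)$, each $\Phi_t$ is a smooth function of boundedly many neighboring variables. At that point, if $\varepsilon=0$, the operator $D_\beta\Phi$ is convolution with the polynomial
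$$\chi(\zeta):=\frac{1-L^{-1}\sum_{j=2}^{L+1}\zeta^j}{1-\zeta}.$$
It has no zero on the unit circle, and $\chi(1)>0$. Fix $\varepsilon>0$ sufficiently small. Then, throughout a neighborhood of $(0,u^*,0)$, the operator $D_\beta\Phi$ is invertible on $\ell^1$ and $\ell^\infty$, and
$$\tau:=(D_\beta\Phi)^{-\top}\mathbf 1$$
is positive and bounded away from zero. Here $\mathbf 1$ is the constant sequence.

Consider a feasible perturbation of an extremal trajectory, with $\delta u$ finitely supported and $\delta\beta\in\ell^1$. The ratio of the limits of $\lambda_\eta^{-t}V_\eta(x_t)$ at $+\infty$ and $-\infty$ becomes $\exp\sum_t\delta\beta_t$. Hence $\sum_t\delta\beta_t\le0$.

By the implicit function theorem in $\ell^1$, we may prescribe small finitely supported $\delta u$ and $\delta\Phi$ and solve for $\delta\beta$. To first order,
$$\sum_t\delta\beta_t=\tau^\top(\delta\Phi-D_u\Phi\,\delta u).$$
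It follows that every extremal trajectory satisfies

$$\Phi=0,\qquad(D_u\Phi)^\top\tau=0.\tag{6.4}$$

**Step 3: uniqueness.** At $\beta=0$ and $\eta=0$, the function $\Phi_t$ has a nondegenerate minimum at $u^*$ in the variables $u_{t-2},\dots,u_{t-L-1}$. Within the $w^1$-plane, this is the nondegeneracy of $Q'$. Turning one vector out of that plane by an angle $\vartheta$ increases $\Phi_t$ by $(L^{-1}+O(\varepsilon))\vartheta^2/2$ to second order, and there are no mixed terms.

In particular, $D_u\Phi=0$ there. The derivative of (6.4) with respect to $(\beta,u)$ is consequently block triangular, with diagonal blocks
$$D_\beta\Phi\qquad\text{and}\qquad\sum_t\tau_tD_u^2\Phi_t.$$
The second block is banded, periodic and uniformly positive definite. It is thus a block convolution with invertible symbol, and is invertible on $\ell^\infty$. By the implicit function theorem, (6.4) has exactly one solution near $(0,u^*)$ for small $\eta$. Fix such a rational $\eta>0$, small enough for Step 1.

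Uniqueness makes this solution invariant under the shift by $3p$ combined with the sign change of all $a$-parts. It is also invariant under the sign change of any packet that is not open, so those packets vanish. In open packets, all $b^j_{s+j}$ are positive by closeness to $u^*$. This gives (6.3).

Finally, the periodic values $e^{\beta_t},u_t,\tau_t$ form an isolated solution of a finite semialgebraic system with algebraic coefficients. They are therefore algebraic, and so are $\lambda$ and the $f_{s,j}$, normalized by $\|w_0\|=1$. □

### 6.2 The reduction

**Theorem 6.3.** *There are a fixed $n$ and a fixed real algebraic $\rho>0$ such that, for $n\times n$ matrices $A$ with real algebraic entries, both the stability of*
$$\mathcal U=\{\hat A\in\mathbb R^{n\times n}\mid\|\hat A-A\|_F\le\rho\}$$
*and the feasibility of RC (1.1) are undecidable.*

*Proof.* The two properties are equivalent here. Indeed, the possible states after the first step from $e_1$ span $\mathbb R^n$, so feasibility implies stability by linearity.

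The finitely many algebraic constants in Proposition 6.2 do not depend on the Turing machine. Given a machine, take $e:=4dp$, and divide $b^j$ into components $b^{j,i}\in\mathbb R^{4d}$. Let $\Theta$ project onto the subspace of those $(c_jb^j)_j$ for which

$$v^i_{L-j}:=b^{j,i}/f_{i-1,j}\qquad(j=1,\dots,L,\ \ i=1,\dots,p)\tag{6.5}$$

satisfy (4.2) at $t=0$. With $A'$ obtained from (6.2), put $A:=A'/\lambda$ and $\rho:=\eta^2/\lambda$. These data are computable. We show that $\mathcal U$ is unstable exactly when a chain exists.

Suppose a chain exists, and let $v_s$ be as in (4.3). Take an extremal reference trajectory satisfying (6.3) with all $b_t^j\ge0$. For each open $s\geq0$, multiply the scalars in packet $s$ by the unit vector $v_s$. All norms are preserved. For large $t$, (6.5) shows that $\Theta$ fixes $(c_jb_t^j)_j$. We obtain a trajectory of (6.2) of order $\lambda^t$, so $\mathcal U$ is unstable.

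Conversely, suppose (6.2) has a trajectory with $\lambda^{-t}x_t\not\to0$. We associate with it a reference trajectory, denoted by bars. Keep all $a$-parts, and put $\bar b_t^j:=\|b_t^j\|$. This determines $\bar w_t^1,\dots,\bar w_t^L$. Give the $b$-part of $\bar w_t^0$ the same norm as that of $w_t^0$ and the direction of $(c_j\bar b_t^j)_j$, chosen arbitrarily if that vector is zero. Start with $\|\bar o_0\|=\|o_0\|$. The triangle inequality gives

$$\|\bar w_t\|\le\|w_t\|\le\|z_t\|\le\|\bar z_t\|.\tag{6.6}$$

Thus $\bar x$ is a trajectory, and $\|x_t\|\le\|\bar x_t\|$.

The numbers $\lambda^{-t}V_\eta(\bar x_t)$ decrease to a positive limit. Passing to a limit of normalized shifts of both trajectories, we may assume that $\bar x$ is extremal and satisfies (6.3). Then equality holds throughout (6.6). Equality on the left makes $b^j_{s+j}$, $j=1,\dots,L$, positively parallel. Hence
$$b_t^j=\lambda^tf_{t-j,j}\,v_{t-j},$$
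where $\|v_s\|=1$ for open $s$ and $v_s=0$ otherwise. Equality on the right shows that $\Theta$ fixes $(c_jb_t^j)_j$ for all $t$.

By (6.5) and (4.2), the $p$ vectors $v^i_{t+i-1}$ are either all zero or all nonzero. In the second case, $t,\dots,t+p-1$ are open, so $t\equiv0\pmod{3p}$. Consequently, $v_s^i$ can be nonzero only if $s\equiv i-1\pmod{3p}$, and then $f_{s,j}=f_{i-1,j}$.

The factors in (6.5) therefore cancel, and $(v_s)$ satisfies (4.2). Since $\|v_{3ps+i-1}\|=1$, the vectors $\zeta_{3ps}$ belong to $\Xi$ and form a chain. Proposition 3.2 and Theorem 2.2 complete the proof. □

## 7 Concluding remarks

We have shown that one real sphere of matrices, which admits an exact SDP reformulation over one period, leads to an undecidable robust counterpart over an infinite horizon. Encoding a computation by the common zeros of nonnegative local terms is familiar from translation-invariant Hamiltonians [8]. Here the terms are quadratic, and one norm inequality both enforces them and confines the variables to spheres.

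The results concern exact decisions. They do not exclude approximating the worst-case growth rate to a prescribed accuracy.

Three questions are left open here. (1) Our dimensions are very large, and the Lur'e nonlinearity is vector-valued. We do not settle the scalar case, nor convergence for finite sets of matrices. (2) Theorem 6.3 uses algebraic entries, and we do not know whether rational entries suffice when all rows are uncertain. (3) The constructions use finite delays, so the continuous-time Lur'e problem requires another argument.

## References

[1] A. A. Ahmadi and R. M. Jungers, *Lower bounds on complexity of Lyapunov functions for switched linear systems*, Nonlinear Analysis: Hybrid Systems, 21 (2016), pp. 118–129.

[2] A. Beck and Y. C. Eldar, *Strong duality in nonconvex quadratic optimization with two quadratic constraints*, SIAM Journal on Optimization, 17 (2006), pp. 844–860.

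[3] A. Ben-Tal and A. Nemirovski, *Robust convex optimization*, Mathematics of Operations Research, 23 (1998), pp. 769–805.

[4] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems*, Theoretical Computer Science, 255 (2001), pp. 687–696.

[5] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, Journal of Computer and System Sciences, 62 (2001), pp. 442–462.

[6] V. D. Blondel and V. Canterini, *Undecidable problems for probabilistic automata of fixed dimension*, Theory of Computing Systems, 36 (2003), pp. 231–245.

[7] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems & Control Letters, 41 (2000), pp. 135–140.

[8] D. Gottesman and S. Irani, *The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems*, Theory of Computing, 9 (2013), pp. 31–116.

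[9] R. Hildebrand, *An LMI description for the cone of Lorentz-positive maps II*, Linear and Multilinear Algebra, 59 (2011), pp. 719–731.

[10] P. K. Hooper, *The undecidability of the Turing machine immortality problem*, Journal of Symbolic Logic, 31 (1966), pp. 219–234.

[11] V. S. Kozyakin, *Algebraic unsolvability of problem of absolute stability of desynchronized systems*, Automation and Remote Control, 51 (1990), pp. 754–759.

[12] I. D. Morris, *Mather sets for sequences of matrices and applications to the study of joint spectral radii*, Proceedings of the London Mathematical Society, 107 (2013), pp. 121–150.

[13] R. Nishimura, *Semidefinite programming reformulation for a class of robust optimization problems and its application to robust Nash equilibrium problems*, thesis, Kyoto University, 2009.

[14] A. Packard and J. Doyle, *The complex structured singular value*, Automatica, 29 (1993), pp. 71–109.

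[15] A. Rantzer, *On the Kalman–Yakubovich–Popov lemma*, Systems & Control Letters, 28 (1996), pp. 7–10.

[16] G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indagationes Mathematicae, 22 (1960), pp. 379–381.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[18] N. Vlassis and R. Jungers, *Polytopic uncertainty for linear systems: New and old complexity results*, arXiv:1310.1930, 2013.
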